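\documentclass[aps,physrev,reprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\SQ}{\mathrm{SQ}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Complete Dequantization Criterion for Matrix Functions Built from Diagonal, Sparse, Low-Rank, and Fourier Factors: Application to Translation-Invariant Nonlinear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum algorithms often block encode a matrix by combining factors that are accessible only separately.
We determine when such factor-level access permits dequantization, for every fixed polynomial in diagonal, sparse, low-rank, and noisily queried dense factors, each given in the standard basis or in the Fourier basis of $\mathbb Z_2^n$.
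For input vectors with sampling-and-query access, a criterion read off from the monomials places each Hermitian polynomial in one of three classes.
In the first, all bounded Lipschitz matrix functions can be applied classically in polynomial time.
In the second, each fixed function is easy, but Lipschitz constant $O(n)$ forces exponentially many classical queries in the worst case.
In the third, one bilinear form already does.
Without dense factors, and with each diagonal factor either bounded in Frobenius norm or unrestricted, we find the exact query exponent of every polynomial at small constant error; it is one of $0,1/2,2/3,3/4,\ldots$.
We also dequantize amplitude-encoded solvers for translation-invariant equations with entrywise nonlinearity, assuming a nonexpanding linear part, polynomial sensitivity, and initial data sampled in the Fourier basis.
\end{abstract}

\maketitle

\textit{Introduction.}---
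Quantum singular value transformation (QSVT) applies a function to any matrix for which a block encoding is available~\cite{GSLW}.
Block encodings can be added and multiplied, so a quantum algorithm can assemble its matrix from simple factors.
To assess the resulting speedup, one must ask what a classical algorithm can do with access to the same factors.

Three dequantization mechanisms are relevant.
A matrix of small Frobenius norm can be transformed classically from sampling-and-query access~\cite{Tang,Chia,BT}.
A sparse matrix can be transformed by polynomials of low degree~\cite{GL}, and the restriction on the degree is necessary~\cite{MS}.
Recently, Isogai, Murao, and Yamasaki~\cite{IMY} treated $f(\gamma\bm I+\bm{DAD})$, where the diagonal matrix $\bm D$ is sampled and the dense matrix $\bm A$ is only queried.
They truncate $\bm D$ to its heavy coordinates at a cost polynomial in $\fro{\bm D}$, and thereby dequantize the sampler for optimized random features~\cite{YSSK}.
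They leave open the characterization of more general factor-level access conditions.

Some products of simple factors are known to be hard.
For the alternating product of $k$ independent sign matrices of size $N$ with Hadamard transforms, known as $k$-Forrelation~\cite{AA}, the classical query complexity is $\widetilde\Theta(N^{1-1/k})$~\cite{BS,BGGS}; see also~\cite{SSW}.
Recent lower bounds cover a cyclic version of this product~\cite{ZS} and the polynomial gap for low-rank linear algebra~\cite{CHKO}.
These results concern individual problems.
A general block encoding mixes several kinds of access, reuses its factors, and adds terms that may cancel.

Here we classify all fixed polynomials in these kinds of factors.
The criterion is local: it compares the Frobenius norms on the two sides of each Fourier transform or dense factor.
For a Fourier transform, the threshold is the one in the uncertainty principle~\cite{DS}.
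The tractable class contains matrices that are neither sparse nor close to a scalar plus low rank, and matrices whose factors all have exponentially large Frobenius norm.
Outside this class, an exponential quantum query advantage holds unconditionally.

Our algorithms combine the truncation of Ref.~\cite{IMY} with importance sampling and sketching~\cite{VdN,DKM,Chia,BGGS}, and our lower bounds reduce from Forrelation.
The new ingredients are the criterion and an isolation lemma.
The lemma shows that adding terms or reusing factors never hides a hard monomial from the reduction.

\textit{Problem setting.}---
Let $N=2^n$, and let $\bm F$ be the Fourier transform of $\mathbb Z_2^n$, so that $\bm F^2=\bm I$.
Sampling-and-query access $\SQ(\bm v)$ returns entries of $\bm v$, the norm $\|\bm v\|$, and indices drawn with probability $|v_i|^2/\|\bm v\|^2$.
For a matrix, it means this access to every row and to the vector of row norms~\cite{Chia}.

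We fix a finite set of \emph{letters}.
An \emph{instance} with parameter $c\ge1$ assigns to each letter a complex $N\times N$ matrix $\bm X$ with $\op{\bm X}\le1$, according to the kind of the letter.
\begin{itemize}
\item \emph{Diagonal with exponent} $\theta\in[0,1]$, written $\mathsf D_\theta$: the matrix is diagonal, $\fro{\bm X}^2\le cN^\theta$, and $\SQ(\bm X)$ is given.
\item \emph{Sparse}, $\mathsf S$: each row and column has at most $c$ nonzero entries, whose positions and values can be queried.
\item \emph{Low-rank}, $\mathsf L$: $\fro{\bm X}^2\le c$, and $\SQ(\bm X)$ and $\SQ(\bm X^\dagger)$ are given.
\item \emph{Dense}, $\mathsf A$: an entry can be estimated to error $\eta$ with failure probability $\delta$. This is charged $\lceil\eta^{-2}\log(2/\delta)\rceil$ queries, as for the kernel matrix in Ref.~\cite{IMY}.
\end{itemize}
Our algorithms never sample from a letter $\mathsf D_1$, so this kind also covers diagonal matrices with entry queries only.
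Each letter also has a basis.
A letter in the standard basis stands for $\bm X$.
A letter in the Fourier basis, marked by a hat, stands for $\bm{FXF}$.

Let $P$ be a fixed noncommutative polynomial in the letters and their adjoints, with complex coefficients.
We collect monomials that differ only by exchanging adjacent diagonal letters of the same basis, and discard those with coefficient zero.
Let $\bm M$ be the value of $P$ on an instance.
Given also $\SQ(\bm u)$ and $\SQ(\bm v)$ for unit vectors, the task is to estimate $\bm u^\dagger f(\bm M)\bm v$ to error $\epsilon$ with probability $2/3$.
We write $\mathcal R(P)$ for the worst-case classical query complexity when $f(x)=x$.
Any fixed polynomial $f$ is covered by replacing $P$ with $f(P)$.

The first three kinds have standard block encodings~\cite{GSLW}, and for a dense letter we assume that one is supplied.
A quantum algorithm then solves the task for Hermitian $\bm M$ and bounded $L$-Lipschitz $f$ with $\poly(c,L,1/\epsilon)$ queries.
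In all our hard instances, the block encodings use $O(1)$ queries to the same bits that underlie the classical oracles.

\textit{Links and their excess.}---
Write a monomial with its Fourier transforms displayed, and cancel each pair $\bm{FF}$.
The result is a chain
\begin{equation}
\bm X_0\bm K_1\bm X_1\cdots\bm K_\ell\bm X_\ell.\label{eq:chain}
\end{equation}
Each \emph{link} $\bm K_l$ is $\bm F$, a low-rank factor, or a dense factor.
Each \emph{block} $\bm X_l$ is a possibly empty product of diagonal and sparse factors.
The exponent $\theta_l$ of a block is the smallest exponent of its diagonal factors, or $1$ if it has none.
Define the \emph{excess} of a link by
\begin{equation}
e_l=\begin{cases}
\theta_{l-1}+\theta_l-1,&\bm K_l=\bm F,\\
0,&\bm K_l\text{ low-rank},\\
\max\{\theta_{l-1},\theta_l\},&\bm K_l\text{ dense}.
\end{cases}\label{eq:excess}
\end{equation}
The first line comes from the identity $\fro{\bm{DFD}'}^2=\fro{\bm D}^2\fro{\bm D'}^2/N$ for diagonal matrices.

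A monomial with a link of negative excess is \emph{null}.
Its operator norm is $N^{-\Omega(1)}$ for fixed $c$, and we exclude it from the following definitions.
A link is \emph{narrow} if its excess is zero and \emph{wide} if it is positive.
Let $e(P)$ be the largest excess, or zero if there is no link.
Let $k(P)$ be one plus the largest number of consecutive wide links in a monomial.
Finally, an \emph{extended sparse term} is a monomial without links that contains a sparse letter and has positive exponent.

\textit{Main result.}---
The first theorem gives the cost of a fixed polynomial.
The notation $\widetilde\Omega,\widetilde\Theta$ hides powers of $n$.

\begin{theorem}[Query exponents]\label{thm:poly}
Fix $P$, and write $e=e(P)$ and $k=k(P)$.
The following hold for every sufficiently large constant $c$ and sufficiently small constant $\epsilon>0$.
\begin{enumerate}
\item[(a)] If $e=0$, then $\mathcal R(P)=O(1)$. If $e>0$, then $\mathcal R(P)=\widetilde\Omega(N^{e/2})$.
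\item[(b)] If there is no dense letter, then $\mathcal R(P)=O(N^e)$.
\item[(c)] If there is no dense letter, all exponents belong to $\{0,1\}$, and $e>0$, then
\begin{equation}
\mathcal R(P)=\widetilde\Theta\bigl(N^{1-1/k}\bigr).
\end{equation}
\end{enumerate}
\end{theorem}

For example, placing a letter $\mathsf D_0$ on each side of a polynomial models the estimation of its entries.
For $(\mathsf D_1+\hat{\mathsf D}_1)^d$ with odd $d\ge3$, a power of a potential term plus a kinetic term, this gives the exponent $1-1/d$.

The second theorem allows the function and the precision to vary with $n$.

\begin{theorem}[Dequantization criterion]\label{thm:main}
Fix $P=P^\dagger$, scaled so that the absolute values of its coefficients sum to at most one.
Consider $L$-Lipschitz functions $f:[-1,1]\to\mathbb C$ with $|f|\le1$ and $L\ge1$.
Exactly one of the following cases occurs.
\begin{enumerate}
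\item[(I)] $e(P)=0$ and there is no extended sparse term.
Then a classical algorithm running in time $\poly(n,c,L,1/\epsilon)$ outputs, with probability $2/3$, a description of a vector $\bm y$ with
\begin{equation}
\|\bm y-f(\bm M)\bm v\|\le\epsilon.
\end{equation}
Within the same time, one can evaluate an entry of $\bm y$ or estimate $\bm u^\dagger\bm y$ to error $\epsilon$.
Sampling from $|y_i|^2/\|\bm y\|^2$ costs an additional factor $\|\bm y\|^{-2}$ in expectation.
\item[(II)] $e(P)=0$ and there is an extended sparse term.
Then $O(1)$ classical queries suffice for each fixed $f,c,\epsilon$.
However, for some constants $c,\epsilon$ and some $f$ with $L=O(n)$, the task requires $N^{\Omega(1)}$ classical queries.
\item[(III)] $e(P)>0$.
Then, for some constants $c,\epsilon$, the task requires $N^{\Omega(1)}$ classical queries already for $f(x)=x$.
\end{enumerate}
The degree of the polynomial in (I) depends on $P$.
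\end{theorem}

Thus, in the absence of an extended sparse term, a classical algorithm for the single number $\bm u^\dagger\bm M\bm v$ implies one for all Lipschitz functions of $\bm M$.
The algorithms are given in Appendices~\ref{app:compress} and~\ref{app:alg}, and the lower bounds in Appendices~\ref{app:isolate} and~\ref{app:lower}.

\begin{table}[b]
\caption{Examples. The adjoint is added to each expression.\label{tab}}
\begin{ruledtabular}
\begin{tabular}{ll}
Expression&Class\\\hline
$\mathsf L$&I\\
$\mathsf S$&II\\
$\mathsf D_0^\dagger\mathsf A\mathsf D_0$&I\\
$\mathsf D_\theta^\dagger\hat{\mathsf D}_{\theta'}\mathsf D_\theta$&I if $\theta+\theta'\le1$, otherwise III\\
$\mathsf D_1+\mathsf S^\dagger\hat{\mathsf D}_0\mathsf S+\mathsf L$&I\\
$\hat{\mathsf L}$&III, with $\mathcal R=\widetilde\Theta(N^{1/2})$\\
$\hat{\mathsf D}_1$&III, with $\mathcal R=\widetilde\Theta(N^{2/3})$
\end{tabular}
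\end{ruledtabular}
\end{table}

The first three rows of Table~\ref{tab} recover the three known mechanisms in qualitative form.
The fourth row is the pattern of optimized random features, for which Ref.~\cite{IMY} uses $(\theta,\theta')=(0,1)$.
The pattern remains tractable at $\theta=\theta'=1/2$, where listing the heavy coordinates of either factor can take exponential time.

\textit{Nonlinear differential equations.}---
An entrywise nonlinearity is multiplication by a diagonal factor that depends on the state; for instance, $\bm x\odot\bm x=\operatorname{diag}(\bm x)\bm x$.
Quantum algorithms block encode this factor to transform amplitudes~\cite{GMF}.
For a unit vector, it has exponent zero, so every Fourier link next to it is narrow or null.
This suggests that the tractable class extends to nonlinear dynamics.

In this application, $\bm F$ may be the Fourier transform of any periodic grid $\mathbb Z_G^d$, with $N=G^d$.
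Consider
\begin{equation}
\dot{\bm x}=\bm F^\dagger\bm Q_1\bm F\bm x+\bm F^\dagger\bm Q_2\bm F\,\sigma(\bm x),\quad\bm x(0)=\bm F^\dagger\bm v.\label{eq:ode}
\end{equation}
Here $\bm Q_1,\bm Q_2$ are diagonal contractions with entry queries, and $\operatorname{Re}\bm Q_1\le0$.
The map $\sigma$ applies to each entry a fixed polynomial in $z$ and $\bar z$ with no constant or linear term.
After rescaling time, this includes discretized Burgers and nonlinear Schr\"odinger equations, also with nonlocal linear parts.

\begin{theorem}[Classical nonlinear solver]\label{thm:ode}
Suppose that $\SQ(\bm v)$ is given for a unit vector $\bm v$, and that $\|\bm x(t)\|\le1$ on $[0,T]$.
Suppose that the linearization of Eq.~\eqref{eq:ode} along $\bm x$ has propagators of norm at most $\kappa$ between any two times $s\le t$ in $[0,T]$, where $T,\kappa\ge1$ are known.
Then a classical algorithm running in time $\poly(\log N,T,\kappa,1/\epsilon)$ outputs, with probability $2/3$, a vector $\bm y$ with $\|\bm y-\bm F\bm x(T)\|\le\epsilon$, accessible as in Theorem~\ref{thm:main}(I).
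\end{theorem}

For $\sigma(z)=z^2$ and $\operatorname{Re}\bm Q_1\le-\lambda<0$, the quantum Carleman algorithm~\cite{Liu} assumes $R=\op{\bm Q_2}/\lambda<1$.
This assumption implies ours with $\kappa=1/(1-R)$, as shown with the proof in Appendix~\ref{app:ode}.
For these equations and inputs, that algorithm therefore has no superpolynomial advantage in estimating point values or sampling Fourier modes.
No geometric locality is needed, whereas the light-cone algorithm of Ref.~\cite{BW} has a cost exponential in $d$.
The basis of the initial data matters: if it is sampled in the standard basis, the linear problem already contains a wide link.

\textit{Conclusion.}---
We have characterized dequantization from factor-level access for all fixed polynomials in four kinds of factors and two bases.
The only sources of a superpolynomial advantage in this model are wide links and extended sparse terms, and each of them always gives one in the worst case.
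The exact query exponent for intermediate $\theta$ remains open; without dense letters, Theorem~\ref{thm:poly} determines it within a factor of two.
Factorizations with tensor products and partial Fourier transforms are a further direction.

\appendix

\section{Preliminaries}

Implied constants and degrees of polynomials may depend on $P$.
Arithmetic and function evaluation have unit cost.
Every randomized step below can be made to fail with probability at most $\delta$ at an overhead $\poly(1/\delta)$.
We choose $\delta$ by a union bound and condition on success.
We write $\bm\Pi_S$ for the coordinate projector onto a set $S$.

\subsection{Samplable vectors}

A vector $\bm x$ is \emph{$w$-samplable} if we can evaluate its entries, and can evaluate and sample a probability distribution $\pi$ with $|x_i|^2\le w\pi_i$.
In particular, $\|\bm x\|^2\le w$.
This is the oversampling access of Ref.~\cite{Chia}.
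A set is $w$-samplable if its indicator vector is.

\begin{lemma}\label{lem:sample}
Let $\bm x,\bm x_1,\ldots,\bm x_m$ be $w$-samplable.
\begin{enumerate}
\item[(i)] If the entries of $\bm y$ can be evaluated, $\bm y^\dagger\bm x$ has an unbiased one-sample estimator with second moment at most $w\|\bm y\|^2$.
\item[(ii)] $\sum_ja_j\bm x_j$ is $w\|\bm a\|_1^2$-samplable.
\item[(iii)] If $\bm X$ is an $s$-sparse contraction with sparse access, $\bm{Xx}$ is $sw$-samplable, with overhead $\poly(s)$.
\item[(iv)] Sampling from $|x_i|^2/\|\bm x\|^2$ takes $w/\|\bm x\|^2$ trials in expectation.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), use $\bar y_ix_i/\pi_i$ with $i\sim\pi$.
For (ii), mix the distributions with weights $|a_j|/\|\bm a\|_1$ and apply the Cauchy--Schwarz inequality.
For (iii), draw $j\sim\pi$ and move to a uniformly random nonzero position of column $j$, staying at $j$ if there is none.
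The resulting distribution $\pi'$ can be evaluated, and
\begin{equation}
|(\bm{Xx})_i|^2\le\sum_{j:\bm X(i,j)\ne0}|x_j|^2\le sw\pi_i'.\label{eq:spread}
\end{equation}
For (iv), accept $i\sim\pi$ with probability $|x_i|^2/(w\pi_i)$.
\end{proof}

\subsection{Cited results}

Let $\bm Z_1,\ldots,\bm Z_k$ be diagonal sign matrices on $m$ qubits, and let $\ket+$ be the uniform superposition.
Define
\begin{equation}
\Phi_k=\bra+\bm Z_k\bm F\bm Z_{k-1}\cdots\bm F\bm Z_1\ket+.
\end{equation}

\begin{lemma}[Forrelation~\cite{BS}]\label{lem:forr}
For fixed $k\ge2$, distinguishing $\Phi_k\ge2^{-5k}$ from $|\Phi_k|\le2^{-5k-1}$ with probability $2/3$ requires $\widetilde\Omega(2^{m(1-1/k)})$ classical queries to the signs.
\end{lemma}

\begin{lemma}[Large Fourier coefficients~\cite{AGS}]\label{lem:ags}
Given queries to $g:\mathbb Z_G^d\to\mathbb C$ with $|g|\le B$, a randomized algorithm lists a set containing every character $\chi$ with $|\mathbb E_i\chi(i)g(i)|\ge\eta$.
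It succeeds with probability $1-\delta$ in time $\poly(d\log G,B,1/\eta,\log(1/\delta))$.
\end{lemma}

We also use Rellich's theorem: the eigenvalues of a Hermitian matrix polynomial in one real variable can be labeled as real-analytic functions~\cite{Kato}.

\section{Compression of narrow links}\label{app:compress}

In this appendix, ``polynomial'' means $\poly(c,1/\eta)$ for an accuracy $\eta\in(0,1)$.
A procedure is \emph{efficient} if it makes polynomially many queries and takes time $\poly(n,c,1/\eta)$.
A matrix is \emph{compressed} if it is given as $\bm V\bm U\bm V'^\dagger$, where $\bm U$ is explicit with polynomial size and norm, and the columns of $\bm V,\bm V'$ are efficiently samplable with polynomial weight.

We use the truncation of Ref.~\cite{IMY}, but we keep the set of heavy coordinates implicit.

\begin{lemma}\label{lem:trunc}
A block $\bm X$ of exponent $\theta$ is within $\eta$ in operator norm of a $c^{O(1)}$-sparse contraction $\widetilde{\bm X}$ with efficient sparse access.
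Its nonzero rows, and its nonzero columns, lie in sets that are efficiently $c^{O(1)}N^\theta/\eta^2$-samplable.
\end{lemma}
\begin{proof}
If $\theta=1$, take $\widetilde{\bm X}=\bm X$, the full index set, and the uniform distribution.
Otherwise, write $\bm X=\bm{GDG}'$, where $\bm D$ is a diagonal factor of exponent $\theta$.
Restrict $\bm D$ to $S=\{i:|\bm D(i,i)|\ge\eta\}$.
This set is $cN^\theta/\eta^2$-samplable by $\SQ(\bm D)$.
The nonzero rows of the resulting product are neighbors of $S$ in the sparsity pattern of $\bm G$.
Membership in this neighborhood can be tested efficiently, and the second inequality of Eq.~\eqref{eq:spread} shows that it is samplable.
The columns are treated using $\bm G'^\dagger$.
\end{proof}

We also bound null monomials.
Such a monomial contains a product $\bm{DGFG}'\bm D'$, where $\bm G,\bm G'$ are sparse and the exponents of $\bm D,\bm D'$ satisfy $\theta+\theta'<1$.
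The entries of $\bm{GFG}'$ are at most $c^{O(1)}/\sqrt N$ in modulus, so
\begin{equation}
\fro{\bm{DGFG}'\bm D'}^2\le c^{O(1)}N^{\theta+\theta'-1}.\label{eq:null}
\end{equation}

\begin{lemma}\label{lem:link}
Let $\bm K$ be a narrow link between two truncated blocks.
Let $S$ be the column set of the left block and $S'$ the row set of the right block.
Put $\bm E=\bm K$ if $\bm K$ is low-rank, and $\bm E=\bm\Pi_S\bm K\bm\Pi_{S'}$ otherwise.
One can efficiently find a compressed matrix within $\eta$ of $\bm E$ in operator norm.
\end{lemma}
\begin{proof}
If $\bm K$ is dense, both sets have polynomial weight.
We list them by repeated sampling and estimate all entries on $S\times S'$, as in Ref.~\cite{IMY}.

If $\bm K=\bm F$, let $(w,\pi)$ and $(w',\pi')$ be the weights and distributions of the two sets.
The number $\Lambda=ww'/N$ is polynomial because the link is narrow, and
\begin{equation}
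|\bm E(i,j)|^2\le\Lambda\pi_i\pi_j'.
\end{equation}
If $\bm K$ is low-rank, let $\pi,\pi'$ be its row-norm and column-norm distributions, and put $\Lambda=c$.
In both cases, the rescaled columns $\bm E(*,j)/\sqrt{\pi_j'}$, the rescaled rows $\bm E(i,*)/\sqrt{\pi_i}$, and $\bm E$ viewed as a vector are all $\Lambda$-samplable.

Let $\bm C$ consist of $m$ independent columns $\bm E(*,j)/\sqrt{m\pi_j'}$ with $j\sim\pi'$.
Then $\mathbb E\,\bm{CC}^\dagger=\bm{EE}^\dagger$ and
\begin{equation}
\mathbb E\fro{\bm{CC}^\dagger-\bm{EE}^\dagger}^2\le\Lambda^2/m.
\end{equation}
For polynomial $m$, this difference has norm at most $\zeta=\eta^2/16$.
The contraction $\bm W=\bm C(\bm C^\dagger\bm C+\zeta\bm I)^{-1}\bm C^\dagger$ satisfies $\bm I-\bm W=\zeta(\bm{CC}^\dagger+\zeta\bm I)^{-1}$.
Since $\bm{EE}^\dagger\preceq\bm{CC}^\dagger+\zeta\bm I$, we obtain
\begin{equation}
\op{(\bm I-\bm W)\bm E}^2\le\zeta.
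\end{equation}
Construct $\bm C'$ and $\bm W'$ from $\bm E^\dagger$ in the same way.
Then $\bm{WEW}'=\bm C\bm U\bm C'^\dagger$ is within $\eta/2$ of $\bm E$, where
\begin{equation}
\bm U=(\bm C^\dagger\bm C+\zeta\bm I)^{-1}\bm C^\dagger\bm E\bm C'(\bm C'^\dagger\bm C'+\zeta\bm I)^{-1}.
\end{equation}
Lemma~\ref{lem:sample}(i) estimates the two Gram matrices.
It also estimates $\bm C^\dagger\bm E\bm C'$, whose entries are inner products of $\bm E$ with rank-one matrices.
Both inverses have norm at most $1/\zeta$, so inverse-polynomial accuracy keeps the remaining error below $\eta/2$.
\end{proof}

\begin{lemma}\label{lem:mono}
If a monomial has at least one link and all its links are narrow, one can efficiently find a compressed matrix within $\eta$ of it.
The same holds for a monomial without links whose exponent is zero.
\end{lemma}
\begin{proof}
Truncate the blocks and replace each link by its approximation $\bm V_l\bm U_l\bm V_l'^\dagger$.
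There are $O(1)$ factors, all of which are contractions before replacement, so the error is $O(\eta)$.
By Lemma~\ref{lem:sample}, we can estimate the small matrices $\bm V_l'^\dagger\widetilde{\bm X}_l\bm V_{l+1}$ to any inverse-polynomial accuracy.
We multiply them with the $\bm U_l$.
The outer matrices $\widetilde{\bm X}_0\bm V_1$ and $\widetilde{\bm X}_\ell^\dagger\bm V_\ell'$ have samplable columns.
Rescaling $\eta$ proves the first claim.
For the second, list the two sets in Lemma~\ref{lem:trunc} and read the entries.
\end{proof}

\section{Classical algorithms}\label{app:alg}

\subsection{Upper bounds in Theorem~\ref{thm:main}}

Let $e(P)=0$, and let $\eta$ be an inverse polynomial in $L/\epsilon$, chosen below.
If Eq.~\eqref{eq:null} does not bound every null monomial by $\eta$, then $N\le\poly(c,1/\eta)$ and we compute directly.
Otherwise, we drop the null monomials and apply Lemma~\ref{lem:mono}.
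Taking the Hermitian part gives
\begin{equation}
\widetilde{\bm M}=\bm B+\bm{VUV}^\dagger,\qquad\op{\bm M-\widetilde{\bm M}}=O(\eta).\label{eq:split}
\end{equation}
The second term is compressed and Hermitian.
The Hermitian contraction $\bm B$ is the sum of the terms without links that have positive exponent.

In case (I), $\bm B$ is diagonal.
Extend $f$ to an $L$-Lipschitz function supported on $[-2,2]$ and bounded by one.
Convolution with the Cauchy kernel of width $\gamma$ changes it by $O(\sqrt{L\gamma})$.
Take $\gamma$ to be a small multiple of $\epsilon^2/L$, and replace the convolution by a Riemann sum.
Partial fractions give
\begin{equation}
\sup_{|x|\le1}\Bigl|f(x)-\sum_j\frac{a_j}{z_j-x}\Bigr|\le\frac\epsilon3,
\end{equation}
with $\poly(L/\epsilon)$ terms, $|\operatorname{Im}z_j|=\gamma$, and $\sum_j|a_j|=O(1)$.
Replacing $\bm M$ by $\widetilde{\bm M}$ changes each resolvent by $O(\eta/\gamma^2)$.
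We take $\eta$ to be a small multiple of $\epsilon\gamma^2$.

For $z=z_j$, put $\bm R_0=(z\bm I-\bm B)^{-1}$ and $\bm R=(z\bm I-\widetilde{\bm M})^{-1}$.
The identity $\bm R=\bm R_0+\bm R_0\bm{VUV}^\dagger\bm R$ yields
\begin{align}
\bm{Rv}&=\bm R_0\bm v+\bm R_0\bm{VU}\bm J^{-1}\bm V^\dagger\bm R_0\bm v,\label{eq:wood}\\
\bm J&=\bm I-\bm V^\dagger\bm R_0\bm{VU},\\
\bm J^{-1}&=\bm I+\bm V^\dagger\bm R\bm{VU}.
\end{align}
The last line bounds $\op{\bm J^{-1}}$ by a polynomial, since $\op{\bm R}\le1/\gamma$.
The matrix $\gamma\bm R_0$ is a diagonal contraction with computable entries.
Hence Lemma~\ref{lem:sample} estimates $\bm J$ and $\bm V^\dagger\bm R_0\bm v$, and we obtain the coefficients in Eq.~\eqref{eq:wood} to any inverse-polynomial accuracy.

Summing over $j$ gives $\bm y$ as a polynomial-size combination of the samplable vectors $\bm R_0\bm v$ and $\bm R_0\bm V(*,i)$, with polynomially bounded coefficients.
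Lemma~\ref{lem:sample} supplies the claimed access.
This proves (I).

In case (II), $\bm B$ is sparse.
For fixed $f,c,\epsilon$, approximate $f$ by a fixed polynomial $p$ and take $\eta$ to be a sufficiently small constant.
By Lemma~\ref{lem:sample}, applying $\widetilde{\bm M}$ to an $O(1)$-samplable vector, to constant accuracy, takes $O(1)$ queries and gives another such vector.
Repeating this $\deg p$ times proves the upper bound in (II).

\subsection{Upper bounds in Theorem~\ref{thm:poly}}

Here $c$ and $\epsilon$ are constants.
Drop the null monomials, truncate the blocks, and compress every narrow link.
It remains to estimate, to constant accuracy, $O(1)$ quantities
\begin{equation}
\bm x^\dagger\widetilde{\bm X}_r\bm F\widetilde{\bm X}_{r-1}\cdots\bm F\widetilde{\bm X}_1\bm y.\label{eq:run}
\end{equation}
The vectors are $O(1)$-samplable, the displayed links are wide, and $r\le k$.
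No wide dense link occurs under the assumptions of any of the three upper bounds.
For $r=1$, Lemma~\ref{lem:sample} applies, which proves the upper bound in (a).

For a vector $\bm y_l$ and a distribution $\pi$, let $\bm y_l'$ be the average of $m$ independent vectors $\bm y_l(i)\ket i/\pi_i$ with $i\sim\pi$.
It is $m$-sparse and unbiased, and its covariance is at most $m^{-1}\operatorname{diag}(|\bm y_l(i)|^2/\pi_i)$.
Applying a block to it takes $O(m)$ queries.

For (b), let $S_l$ be the column set of $\widetilde{\bm X}_l$, with weight $w_l=O(N^{\theta_l})$, and use its distribution at step $l$.
Set $\bm y_1=\bm\Pi_{S_1}\bm y$ and
\begin{equation}
\bm y_{l+1}=\bm G_l\bm y_l',\qquad\bm G_l=\bm\Pi_{S_{l+1}}\bm F\widetilde{\bm X}_l.
\end{equation}
Membership in $S_{l+1}$ is tested only at the entries that are later needed.
Every column of the contraction $\bm G_l$ has squared norm $O(w_{l+1}/N)$.
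Conditionally on $\bm y_l$, we therefore have
\begin{equation}
\mathbb E\|\bm G_l(\bm y_l'-\bm y_l)\|^2=O\Bigl(\frac{w_lw_{l+1}}{Nm}\Bigr)\|\bm y_l\|^2.
\end{equation}
If $m$ is a large multiple of $N^e$, the accumulated error in $\bm y_r$ is an arbitrarily small constant.
We finish by estimating $\bm x^\dagger\widetilde{\bm X}_r\bm y_r$ with Lemma~\ref{lem:sample}.

For (c), we use the adaptive sampling of Ref.~\cite{BGGS}.
Set $\bm y_1=\bm y$ and $\bm y_{l+1}=\bm F\widetilde{\bm X}_l\bm y_l'$.
At the first step, use the given distribution of $\bm y$, with weight $w_1=O(1)$.
At later steps, $\bm y_l$ is known in full, and we use $\pi_i=|\bm y_l(i)|^2/w_l$ with $w_l=\|\bm y_l\|^2$.
The conditional covariance is at most $(w_l/m)\bm I$, so
\begin{equation}
\mathbb Ew_{l+1}\le(1+N/m)\,\mathbb Ew_l.
\end{equation}
The estimator $\bm x^\dagger\widetilde{\bm X}_r\bm y_r'$ is unbiased, and the errors from different steps are martingale differences.
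Its variance is at most
\begin{equation}
\frac{\|\bm x\|^2}m\sum_{l=1}^r\mathbb Ew_l=O\Bigl(\frac{(1+N/m)^{k-1}}m\Bigr).
\end{equation}
Taking $m$ to be a large multiple of $N^{1-1/k}$ proves the upper bound in (c).

\section{Isolation of a monomial}\label{app:isolate}

Fix a monomial $\mathsf Y_J\cdots\mathsf Y_1$ of $P$ with coefficient $p\ne0$, where each $\mathsf Y_j$ is a letter or the adjoint of one.
We construct instances in which every occurrence of a letter acts independently.
The difficulty is that diagonal factors cannot advance an ordinary clock.
We therefore store the record of each diagonal factor in the opposite basis.

Split the $n$ qubits into $J$ flags and $n'=n-J$ data qubits.
If $\mathsf Y_j$ is diagonal, the values $0,1$ of flag $j$ are stored in the basis opposite to that of $\mathsf Y_j$.
Otherwise, they are stored in the standard basis.
Let $\ket{\tau_j}$ be the state in which exactly the first $j$ flags have value $1$.

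If $\mathsf Y_j$ is not diagonal, put $\bm\Gamma_j=\ket{\tau_j}\bra{\tau_{j-1}}$.
If it is diagonal, let $\bm\Gamma_j$ flip flag $j$ and project onto value $1$ each flag $i<j$ for which $\mathsf Y_i$ is diagonal in the opposite basis.
The flip and these projectors are all diagonal in the basis of $\mathsf Y_j$.

Let $\bm O_1,\ldots,\bm O_J$ be contractions on the data qubits, with $\bm O_j$ diagonal in the basis of $\mathsf Y_j$ whenever $\mathsf Y_j$ is diagonal.
For $t\in\mathbb C^J$ with $|t_j|\le1/J$, let each letter $\mathsf X$ stand for the contraction
\begin{equation}
\sum_{j:\mathsf Y_j=\mathsf X}t_j\bm\Gamma_j\otimes\bm O_j+\sum_{j:\mathsf Y_j=\mathsf X^\dagger}\bar t_j(\bm\Gamma_j\otimes\bm O_j)^\dagger.\label{eq:letter}
\end{equation}
Let $\bm M(t)$ be the resulting value of $P$.

\begin{lemma}[Isolation]\label{lem:iso}
For data vectors $\bm u',\bm v'$, regard $\bra{\tau_J,\bm u'}\bm M(t)\ket{\tau_0,\bm v'}$ as a polynomial in $t$ and $\bar t$.
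The coefficient of $t_1\cdots t_J$ is
\begin{equation}
\nu p\,\bm u'^\dagger\bm O_J\cdots\bm O_1\bm v',\label{eq:iso}
\end{equation}
where $\nu$ is a positive integer depending only on the monomial.
This coefficient is a fixed linear combination of values at $O(1)$ fixed admissible points $t$.
\end{lemma}
\begin{proof}
A contribution to the coefficient uses each $\bm\Gamma_j\otimes\bm O_j$ exactly once, at a position occupied by the symbol $\mathsf Y_j$.
Each $\bm\Gamma_j$ either annihilates a configuration of flags or flips only flag $j$.
Thus, in a nonzero contribution, flag $j$ records whether index $j$ has already acted.

If $\mathsf Y_j$ is not diagonal, exactly the indices below $j$ must act before it.
If $i<j$ are diagonal in opposite bases, the projector forces $i$ to act before $j$.
By transitivity, the order can differ from $1,\ldots,J$ only inside maximal intervals of diagonal letters with a common basis.
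Conversely, every such order has flag amplitude one.

The monomial of $P$ that produces such an order is therefore equivalent to the chosen one.
Since equivalent monomials were collected, it is the chosen one.
The exchanged data operators commute, so all contributions equal $p\,\bm u'^\dagger\bm O_J\cdots\bm O_1\bm v'$.
The original order contributes, which gives $\nu\ge1$.
The last statement is polynomial interpolation in the real and imaginary parts of $t$.
\end{proof}

\section{Lower bounds}\label{app:lower}

\subsection{A chain with amplitude one}

Consider a non-null chain~\eqref{eq:chain} on the $n'$ data qubits.
The end blocks belong to the standard basis, and the basis changes at each Fourier link.
Let $I_l$ be the first $\lceil\theta_ln'\rceil$ qubits if block $l$ belongs to the standard basis, and the last $\lceil\theta_ln'\rceil$ qubits otherwise.
At a Fourier link, $e_l\ge0$ implies
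\begin{equation}
I_{l-1}\cup I_l=[n'],\qquad|I_{l-1}\cap I_l|\ge e_ln'.
\end{equation}
A unit vector is \emph{flat on $I$} if its entries have equal modulus on the strings supported in $I$ and vanish elsewhere.
Let $\ket{+_I}$ be the flat vector with nonnegative entries.

We choose a product state $\bm\xi_l$ for each link so that $\bm\xi_l$ is flat on $I_l$ and $\bm K_l\bm\xi_l$ is flat on $I_{l-1}$.
For a Fourier link, take $\ket+$ on $I_l\setminus I_{l-1}$, $\ket0$ on $I_{l-1}\setminus I_l$, and $(\ket0+i\ket1)/\sqrt2$ on each qubit of the intersection.
For any other link, take
\begin{equation}
\bm\xi_l=\ket{+_{I_l}},\qquad\bm K_l=\ket{+_{I_{l-1}}}\bra{+_{I_l}}.
\end{equation}
Put $\bm u'=\bm\xi_0=\ket{+_{I_0}}$ and $\bm v'=\ket{+_{I_\ell}}$, and interpret $\bm K_{\ell+1}\bm\xi_{\ell+1}$ as $\bm v'$.

Both $\bm K_{l+1}\bm\xi_{l+1}$ and $\bm\xi_l$ are flat on $I_l$.
Let $\bm X_l$ map the first to the second, qubit by qubit, by diagonal unitaries on $I_l$ and by $\ket0\bra0$ elsewhere.
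Then the chain has amplitude one between $\bm u'$ and $\bm v'$.

We assign $\bm X_l$ to one factor of its block, and assign its support projector to the other factors.
These matrices have squared Frobenius norm at most $2N^{\theta_l}$.
An empty block is adjacent to an end vector or to a non-Fourier link, and we absorb its diagonal unitary there.
Conjugating by $\bm F$ for the letters in the Fourier basis defines the operators $\bm O_j$.

At any cut, the part of the chain on the left is a row vector of norm at most one.
It has value one on the unit vector arriving from the right, so it equals the adjoint of that vector.
Consequently, if we modify an interval of the chain, the new amplitude is the matrix element of that interval between its original input and output states.

\subsection{Embedding Forrelation}

Suppose that $r\ge2$ consecutive blocks are joined by Fourier links, and let $Z$ be the intersection of their sets $I_l$.
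On $Z$, the input and output states of this interval are $\bm\Theta\ket+$ and $\bm\Theta'\ket+$, for known diagonal unitaries.
Replace the parts of the blocks that act on $Z$, from left to right, by
\begin{equation}
\bm\Theta'\bm Z_r,\ \bm Z_{r-1},\ \ldots,\ \bm Z_2,\ \bm Z_1\bm\Theta^\dagger.
\end{equation}
The amplitude becomes $\Phi_r$ on $|Z|$ qubits.
A Fourier link of excess $e$ gives $r=2$ and $|Z|\ge en'$.
Under the assumptions of Theorem~\ref{thm:poly}(c), we can take $r=k$ and $Z=[n']$.

For a dense link of excess $e$, the sets $I_{l-1}$ and $I_l$ are nested.
Let $Z$ be the larger one, so that $|Z|\ge en'$.
Let $\ket\phi$ equal $\bm Z_2\bm F\bm Z_1\ket+$ on $Z$ and $\ket0$ elsewhere.
In $\bm K_l$, replace $\ket{+_Z}$ by $\ket\phi$ on the larger side, choosing one side in case of a tie.
The amplitude becomes $\Phi_2$.

\subsection{Simulating the oracles}

For these $\bm O_j$, Eq.~\eqref{eq:letter} defines a valid instance with $c=O(1)$.
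We show that each oracle query can be answered with $O(1)$ expected queries to the signs.

We use the following observation.
Let $\bm a=\sum_j\bm a_j$ be a sum of at most $J$ orthogonal vectors.
Suppose that the moduli of their entries are known, and that each entry can be evaluated with $O(1)$ queries.
Then $\|\bm a\|$ is known.
To sample, propose $i$ with probability proportional to $\sum_j|\bm a_j(i)|^2$, and accept with probability
\begin{equation}
\frac{|\bm a(i)|^2}{J\sum_j|\bm a_j(i)|^2}.
\end{equation}
The overall acceptance probability is $1/J$.
Thus $\SQ(\bm a)$ can be simulated exactly.

The observation applies to $\bm u=\ket{\tau_J,\bm u'}$ and $\bm v=\ket{\tau_0,\bm v'}$.
It also applies to each diagonal letter, written in its own basis.
Indeed, the terms of Eq.~\eqref{eq:letter} flip different flags, so they are orthogonal in the Frobenius inner product.

For a low-rank letter, the same orthogonality gives its Frobenius norm and a sample from its squared entries.
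This supplies samples from the row and column norms.
Each term has rank one, and its right vector has a flag state $\ket{\tau_j}$.
Two right vectors have the same flag state only when their occurrences are adjacent.
In that case, the block between them is empty and both data vectors are $\ket{+_{[n']}}$ in the basis of the letter.
Hence any two right vectors are orthogonal or equal.
After $O(1)$ queries, a given row is a known linear combination of these vectors, and the observation applies to it.
Columns are treated in the same way.

Sparse letters have $O(1)$ possible nonzero positions in each row and column, and all can be evaluated.
For a dense letter, the only nonlocal quantity is an entry of $\ket\phi$.
For a string $x$ on $Z$, it equals
\begin{equation}
\bm Z_2(x,x)\,\mathbb E_y\bigl[(-1)^{x\cdot y}\bm Z_1(y,y)\bigr].
\end{equation}
Hoeffding's inequality estimates it with $O(\eta^{-2}\log(2/\delta))$ queries, as required.

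By Lemma~\ref{lem:iso}, a constant number of runs of an algorithm for $P$, at sufficiently small constant error, now estimates $\Phi_r$ to error $2^{-5r-3}$.
Constant repetition controls the failure probability, and Markov's inequality converts the expected query count into a worst-case bound.
Lemma~\ref{lem:forr} gives the lower bounds in Theorem~\ref{thm:poly}, and hence Theorem~\ref{thm:main}(III).

\subsection{Extended sparse terms}

Apply Appendix~\ref{app:isolate} to an extended sparse term of exponent $\theta>0$, and let $\mathsf Y_{j_0}$ be sparse.
First use scalar data, with $\bm O_{j_0}=x\in\mathbb R$ and all other $\bm O_j=1$.
The value of $P$ is then a Hermitian $2^J\times2^J$ matrix polynomial $\mathcal M(x)$.
By Lemma~\ref{lem:iso}, we can fix $t$ so that $\mathcal M$ is nonconstant.

Since $\operatorname{tr}\mathcal M(x)^2$ is unbounded, some analytic eigenvalue branch $\lambda(x)$ is nonconstant.
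Choose a small interval $\mathcal I=[x_0-\rho,x_0+\rho]\subset[-1,1]$ on which $\lambda'$ does not vanish.
We choose it so that $\lambda(\mathcal I)$ is also disjoint from the images of $\mathcal I$ under the branches not identical to $\lambda$.

Let $g$ be a Lipschitz function on $\mathcal I$ with $|g|\le1$.
Define $f=g\circ\lambda^{-1}$ on $\lambda(\mathcal I)$ and $f=0$ on the other images.
Extend $f$ linearly across the gaps and constantly at the ends.
Its Lipschitz constant is $O(1+\operatorname{Lip}g)$, and
\begin{equation}
\operatorname{tr}f(\mathcal M(x))=\mu g(x)\qquad(x\in\mathcal I),\label{eq:trace}
\end{equation}
where $\mu\ge1$ is the multiplicity of the branch.

We now use a standard clock Hamiltonian~\cite{BACS,MS}.
For $m=\lfloor\theta n/2\rfloor$, write $\Phi_2=\bra0\bm U_q\cdots\bm U_1\ket0$ with $q=3m+2$ gates, each a one-qubit Hadamard gate or a sign matrix.
Put
\begin{equation}
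\bm H=\frac1q\sum_{j=1}^q\sqrt{j(q+1-j)}\,\ket j\bra{j-1}\otimes\bm U_j+\text{h.c.}
\end{equation}
This matrix is $4$-sparse.
It is unitarily equivalent to $2J_x/q$ for spin $q/2$, tensored with the identity.
Therefore $\op{\bm H}=1$ and
\begin{equation}
\bra{q,0}\exp(-i\pi q\bm H/2)\ket{0,0}=(-i)^q\Phi_2.
\end{equation}

For large $n$, its dimension is at most $\min\{N^\theta,2^{n'}\}$.
Embed it in the data space, with coordinate projector $\bm\Pi$.
Take $\bm O_{j_0}=x_0\bm\Pi+\rho\bm H$ and all other $\bm O_j=\bm\Pi$.
This is a valid instance with $c=O(1)$.
Only a sparse letter depends on the signs, and its oracle needs $O(1)$ sign queries.

Choose $g(x)=\exp[-i\pi q(x-x_0)/(2\rho)]$, so that $L=O(n)$.
By Eq.~\eqref{eq:trace}, summing over a basis of the flags gives
\begin{equation}
\sum_{a=1}^{2^J}\bra{a,q,0}f(\bm M)\ket{a,0,0}=\mu(-i)^q\Phi_2.
\end{equation}
Lemma~\ref{lem:forr} now gives a lower bound $\widetilde\Omega(N^{\theta/4})$ at constant error.
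This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:ode}}\label{app:ode}

Assume $\epsilon\le1$, and let $h\le1$ be a step size dividing $T$.
Constants in this appendix depend only on $\sigma$.
Starting from $\bm y_0=\bm v$, we iterate
\begin{equation}
\bm y_{j+1}=\exp(h\bm Q_1)\bm y_j+h\bm Q_2\bm F\bm s_j.\label{eq:euler}
\end{equation}
Here $\bm s_j$ is an explicit sparse vector with $\|\bm s_j-\sigma(\bm x_j)\|\le h$, where $\bm x_j=\bm F^\dagger\bm y_j$.

We first construct $\bm s_j$, assuming $\|\bm y_j\|\le2$.
The search for large Fourier coefficients is used as in Ref.~\cite{SV}.
The entries of $\bm x_j$ are the Fourier coefficients of $g(i)=\sqrt N\,\bm y_j(i)$, and $\mathbb E|g|^2\le4$.
Setting $g$ to zero where $|g|>8/\eta$ changes each coefficient by at most $\eta/2$.
Lemma~\ref{lem:ags} therefore lists all coordinates with $|\bm x_j(a)|\ge\eta$.

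We estimate the listed entries by Lemma~\ref{lem:sample}(i), apply $\sigma$ to the estimates, and set the other entries to zero.
Since $|\sigma(z)|=O(|z|^2)$ for $|z|\le2$, the omitted part has norm $O(\eta)$.
Taking $\eta$ to be a small multiple of $h$ and estimating to inverse-polynomial accuracy gives $\bm s_j$.

Unrolling Eq.~\eqref{eq:euler} expresses $\bm y_j$ as a combination of diagonal contractions applied to $\bm v$ and to the vectors $\bm F\bm s_i$.
Each $\bm F\bm s_i$ is $\|\bm s_i\|_1^2$-samplable by the uniform distribution.
Thus $\bm y_j$ is samplable, with weight and access cost $\poly(\log N,T/h)$.

It remains to bound $\bm\Delta_j=\bm x_j-\bm x(jh)$.
Because $\|\bm a\odot\bm b\|\le\|\bm a\|\|\bm b\|$, the vector field and its first two real derivatives are bounded on the ball of radius two, uniformly in $N$.
Let $\mathcal U(t,s)$ be the linearized propagator.
As long as $\|\bm\Delta_j\|\le1$, Taylor's theorem gives a constant $C\ge1$ with
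\begin{equation}
\|\bm\Delta_{j+1}-\mathcal U(jh+h,jh)\bm\Delta_j\|\le Ch(\|\bm\Delta_j\|^2+h).
\end{equation}
Composing the propagators yields
\begin{equation}
\|\bm\Delta_j\|\le C\kappa T\Bigl(\max_{i<j}\|\bm\Delta_i\|^2+h\Bigr).
\end{equation}
Take $h\le\epsilon/(2C\kappa T)^2$, within a factor of two of this value.
Induction gives $\|\bm\Delta_j\|\le2C\kappa Th\le\epsilon$.
This also justifies $\|\bm y_j\|\le2$ and proves the theorem.

Finally, we verify the claim about the Carleman regime.
Let $\sigma(z)=z^2$, $\operatorname{Re}\bm Q_1\le-\lambda$, and $\beta=\op{\bm Q_2}=R\lambda$ with $R<1$.
By comparison, $\|\bm x(t)\|\le r(t)$, where $\dot r=-\lambda r+\beta r^2$ and $r(0)=1$.
The function $r$ is positive and decreasing, and $\ddot r=(-\lambda+2\beta r)\dot r$.
Therefore
\begin{align}
\op{\mathcal U(t,s)}&\le\exp\int_s^t\bigl(-\lambda+2\beta r(s')\bigr)\,ds'\notag\\
&=\frac{r(t)(\lambda-\beta r(t))}{r(s)(\lambda-\beta r(s))}\le\frac1{1-R}.
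\end{align}

\end{document}
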